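\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.70in,columnsep=0.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bmin}{\underline{b}}
\newcommand{\bmax}{\bar{b}}
\DeclareMathOperator{\sgn}{sgn}

\title{Profile-Anchored Control: A Short Proof of\\
Semiglobal Exact Disturbance Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disturbance rejection loop must dominate a disturbance whose rate may
depend on the loop's own transient. S{\ae}tre and Pedersen recently
overcame this difficulty for profile-anchored control with exact
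rejection (PACER). Their theorem concerns a scalar second-order plant
with an unknown constant gain in a known positive interval, and a
perturbation that has bounded rate in time and is uniformly locally
bounded and Lipschitz in the state. For a locally Lipschitz nominal law
of spring--damper type and a super-twisting-like rejection loop of
sufficiently high gain, it gives semiglobal asymptotic stability and
exact recovery of the nominal dynamics in finite time. We give a shorter,
self-contained proof of the full theorem. It rests on a sum-of-squares
identity, valid for every positive input gain, by which the dissipation
of the rejection loop dominates the acceleration error at almost every
instant. One explicit Lyapunov function then serves the whole closed
loop, with no change of time and no case distinction on the gain.
\end{abstract}

\section{Introduction}

A controller with disturbance rejection is usually designed in two parts:
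a nominal law that produces the desired motion, and a faster loop that
cancels whatever the nominal model leaves out.

When the input gain is unknown, however, the two parts cannot be analysed
separately. The disturbance then contains a multiple of the nominal
input. Its rate therefore depends on the motion, while the motion is
perturbed by the transient of the fast loop.

S{\ae}tre and Pedersen \cite{sp} meet this problem in their controller
PACER, which combines a nominal law built on a velocity profile with a
generalization of the super-twisting algorithm \cite{levant}. Their main
result \cite[Thm.~2]{sp} assumes a locally Lipschitz nominal law and a
Lipschitz perturbation. It states that, on any compact set of initial
states, a large enough rejection gain stabilizes the target and restores
the nominal dynamics in finite time. The proof changes time along each
solution and adds integral corrections to the state and the disturbance,
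so that a separate convergence result for the fast loop applies. The
effect of the transient on the motion is then bounded by its peak size
times its duration.

We bound this effect directly by the dissipation of the fast loop. To see
how, consider that loop without disturbance or scaling:
\begin{equation*}
 \dot y=b\bigl(x-\nu(y)\bigr),\qquad \dot x=g(y)K'(y).
\end{equation*}
Here $b>0$ is the input gain, $\dot y$ is the deviation from the nominal
acceleration, and the design functions $g$, $\nu$ and $K:=g+\nu$ satisfy
$yg<0$ and $|g|K'\ge\Gamma>0$ for $y\ne0$. The analysis in \cite{sp} uses
\begin{equation*}
 V=\tfrac12\bigl(x-K(y)\bigr)^2-\varrho\int_0^y g(s)K'(s)\,ds
\end{equation*}
with $\varrho=\max\{1,b^{-1}-1\}$. Taking $\varrho=1+b^{-1}$ instead
gives, for $y\neq0$,
\begin{equation*}
 \dot V=-K'\Bigl(\frac{\dot y^2}{b}+g^2\Bigr)
 \le-\frac{2\Gamma}{\sqrt b}\,|\dot y|.
\end{equation*}
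On the other hand, if $E$ is the mechanical energy of the nominal loop,
then $\log(1+E)$ grows at a rate of at most $|\dot y|$. A weighted sum of
the two functions thus cannot increase. The proof below shows that the
disturbance does not spoil this when the rejection gain is large.

The argument is divided as follows, by section number:
\begin{enumerate}
 \item[\ref{sec:so}:] The energy estimate for the nominal law
 (Prop.~\ref{prop:energy}).
 \item[\ref{sec:fo}:] The identity for $\dot V$ with a time-varying
 scaling and a residual that is small relative to it. This bounds both
 the total variation of $y$ and the settling time (Prop.~\ref{prop:loop}).
 \item[\ref{sec:main}:] The sum of the two estimates, which proves
 \cite[Thm.~2]{sp} with no additional hypothesis (Thm.~\ref{thm:main}).
\end{enumerate}
No result of \cite{sp} is used. Beyond calculus, we need only LaSalle's
invariance principle and the existence and continuation of Filippov
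solutions, both stated where they are applied.
Section~\ref{sec:discussion} compares the two proofs and credits the
ideas we borrow.

\section{Energy estimate for second-order systems}\label{sec:so}

Let $q\in\R$ be the position relative to the target. The nominal law is
built from a velocity profile $f$ and a feedback map $v$, taken from the
class of \cite[Defs.~1--2]{sp}:

\begin{definition}\label{def:nominal}
Continuous functions $f:\R\to\R$ and $v:\R^2\to\R$ form a nominal pair if
$f(0)=0$, $qf(q)<0$ for $q\ne0$, $F:=\tfrac12f^2$ is $\mathcal C^1$,
$v(q,0)=0$, and
\begin{enumerate}[label=\roman*.]
 \item $(s-f(q))\bigl[v(q,s)-v(q,f(q))\bigr]>0$ for $s\ne f(q)$;
 \item $q\bigl[F'(q)+v(q,f(q))\bigr]<0$ for $q\ne0$;
 \item $F(q)+\int_0^qv(s,f(s))\,ds\to-\infty$ as $|q|\to\infty$.
\end{enumerate}
\end{definition}

The nominal acceleration is
\begin{equation}
 k(q,\dot q):=F'(q)+v\bigl(q,f(q)-\dot q\bigr).
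 \label{eq:k}
\end{equation}
Viewing $k(q,0)$ as a spring force, we set
\begin{equation*}
 E:=\tfrac12\dot q^2-\int_0^qk(s,0)\,ds,\qquad H:=\log(1+E).
\end{equation*}

\begin{proposition}\label{prop:energy}
For a nominal pair, $H$ is $\mathcal C^1$, positive definite and radially
unbounded. Along $\ddot q=k(q,\dot q)+a(t)$, with $a$ continuous,
\begin{equation}
 \dot H\le|a|.
 \label{eq:H}
\end{equation}
If $k$ is also locally Lipschitz, then $(q,\dot q)\to0$ along every
solution of $\ddot q=k(q,\dot q)$.
\end{proposition}

\begin{proof}
The properties of $H$ follow from the continuity of $k$ and from ii and
iii. Condition i with $s=f(q)-\dot q$ shows that the first term in
\begin{equation*}
 \dot E=\dot q\bigl[k(q,\dot q)-k(q,0)\bigr]+\dot q\,a
\end{equation*}
is negative for $\dot q\ne0$. Since
$|\dot q|\le1+\tfrac12\dot q^2\le1+E$, we obtain \eqref{eq:H}.

For $a=0$ we have $\dot E\le0$, so solutions are bounded. By LaSalle's
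principle \cite[Thm.~4.4]{khalil}, a bounded solution of a locally
Lipschitz autonomous system with $E\in\mathcal C^1$ and $\dot E\le0$
approaches the largest invariant subset of $\{\dot E=0\}$. This subset is
the origin, as $\dot q\equiv0$ forces $k(q,0)=0$, and hence $q=0$ by ii.
\end{proof}

\section{Dissipation identity for first-order systems}\label{sec:fo}

The rejection loop is built from two functions $g$ and $\nu$. We write
$K:=g+\nu$ and list only the properties that the proof uses:

\begin{definition}\label{def:rejection}
Functions $g,\nu:\R\to\R$ form a rejection pair with constant $\Gamma>0$
if
\begin{enumerate}[label=\alph*.]
 \item both are continuous, vanish at $0$ and are $\mathcal C^1$ on
 $\R\setminus\{0\}$;
 \item $yg(y)<0$ and $|g(y)|K'(y)\ge\Gamma$ for $y\ne0$;
 \item $g(y)K'(y)$ and $|y|/g(y)^2$ stay bounded as $y\to0$.
\end{enumerate}
\end{definition}

\begin{remark}
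Every pair allowed in \cite[Thm.~2]{sp} is a rejection pair. Indeed,
\cite[Def.~3]{sp} requires property a, the signs $yg<0$ and $K'>0$, and
the boundedness of $gK'$ near zero. The theorem further assumes
$|gK'|\ge\Gamma>0$ and $g(y)/(|y|^{1/2}\sgn y)\to-\kappa<0$ as $y\to0$
\cite[(11)--(12)]{sp}, which give the rest of b and c. Its margin
parameter $\delta$ enters neither the controller nor the conclusion, and
we do not need it.
\end{remark}

Let $P(y):=-\int_0^yg(s)K'(s)\,ds$. By b, $P(y)\ge\Gamma|y|$. By c,
$P=O(|y|)=O(g^2)$ near zero, so $P/g^2$ is bounded on every bounded
subset of $\R\setminus\{0\}$.

Fix $0<\bmin\le\bmax<\infty$. For a constant $b\in[\bmin,\bmax]$ and a
continuous scaling $\rho(t)>0$, consider
\begin{subequations}\label{eq:loop}
\begin{align}
 \dot y&=b\rho\,\bigl(x-\nu(y)\bigr),\label{eq:loop-y}\\
 \dot x&=\rho\,g(y)K'(y)+r(t).\label{eq:loop-x}
\end{align}
\end{subequations}
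By a solution we mean an absolutely continuous pair that satisfies
\eqref{eq:loop-y} at all times, and \eqref{eq:loop-x} at almost all times
at which $y\ne0$. In particular, $y$ is $\mathcal C^1$. Define
\begin{equation}
 \begin{aligned}
 V(y,x)&:=\tfrac12\bigl(x-K(y)\bigr)^2+(1+b^{-1})P(y),\\
 \gamma&:=\tfrac14\Gamma\min\{1,\bmin\}.
 \end{aligned}
 \label{eq:V}
\end{equation}
The function $V$ is continuous, positive definite and radially unbounded.
We write $V(t)$ for its value along a solution.

\begin{proposition}\label{prop:loop}
Let $(g,\nu)$ be a rejection pair, and let $(y,x)$ solve \eqref{eq:loop}
on $[t_0,t_1]$ with $|r|\le\gamma\rho$ almost everywhere. Then
\begin{equation}
 V(t_1)+\frac{\gamma}{\bmax}\int_{t_0}^{t_1}|\dot y|\,dt\le V(t_0).
 \label{eq:variation}
\end{equation}
Moreover, for each $c>0$ there is a $\Lambda>0$, depending only on $c$,
$\bmin$ and the pair, such that if $V(t_0)\le c$, then
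\begin{equation}
 V(t_1)=0\quad\text{whenever}\quad
 \int_{t_0}^{t_1}\rho\,dt\ge\Lambda\sqrt{V(t_0)}.
 \label{eq:settling}
\end{equation}
\end{proposition}

\begin{proof}
We 1) compute $\dot V$ for $y\ne0$, 2) integrate across the zeros of $y$,
and 3) read off the settling time.

1) Put $e:=x-\nu(y)$, so that $\dot y=b\rho e$ and $x-K=e-g$. At almost
every time with $y\ne0$,
\begin{equation*}
 \tfrac{d}{dt}(x-K)=\rho K'(g-be)+r,\qquad \dot P=-b\rho K'eg.
\end{equation*}
Since $(e-g)(g-be)-(1+b)eg=-be^2-g^2$, this gives
\begin{equation}
 \dot V=-\rho K'\,(be^2+g^2)+(e-g)r.
 \label{eq:identity}
\end{equation}
Let $R:=|e|+|g|$. Then $e^2+g^2\ge\tfrac12R^2\ge\tfrac12|g|R$, and
$|g|K'\ge\Gamma$ yields $K'(be^2+g^2)\ge2\gamma R$. As
$|(e-g)r|\le\gamma\rho R$, we arrive at
\begin{equation}
 \dot V\le-\gamma\rho R.
 \label{eq:decay}
\end{equation}

2) If $y=0$ and $V>0$, then $\dot y=b\rho x\ne0$. A compact time interval
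on which $V>0$ therefore contains only finitely many zeros of $y$. The
function $V(t)$ is locally absolutely continuous between these zeros and
continuous across them, so \eqref{eq:decay} can be integrated over the
whole interval. Thus $V$ is nonincreasing on every interval on which it
is positive and, being continuous, it cannot leave zero once it is there.
Now \eqref{eq:variation} follows, because $|\dot y|\le\bmax\rho R$, and
$\dot y=0$ when $V=0$.

3) If $V(t_0)\le c$, then $|y|\le c/\Gamma$ throughout. On this range
$P/g^2$ is bounded, so
\begin{equation*}
 V\le\tfrac12R^2+(1+\bmin^{-1})P\le A^2R^2
\end{equation*}
for some $A>0$ depending only on $c$, $\bmin$ and the pair. While $V>0$,
\eqref{eq:decay} gives $\frac{d}{dt}\sqrt V\le-\gamma\rho/(2A)$ almost
everywhere. Integrating as in 2) proves \eqref{eq:settling} with
$\Lambda:=2A/\gamma$.
\end{proof}

Note that the constant in \eqref{eq:variation} does not depend on the
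size of the state. We can therefore fix the Lyapunov function of the
closed loop before choosing either a compact set or a gain.

\section{Exact rejection for second-order systems}\label{sec:main}

We now turn to the plant
\begin{equation}
 \ddot q=bu+d(t,q,\dot q),\qquad t\ge0,
 \label{eq:plant}
\end{equation}
where $b\in[\bmin,\bmax]$ is an unknown constant. Given a gain $L>0$ and a
scheduling function $\omega$, set $y:=\dot q-\eta$ and
$\rho:=\sqrt L\,\omega(q)$. The PACER law of \cite{sp} is
\begin{subequations}\label{eq:pacer}
\begin{align}
 u&=k(q,\dot q)-\rho\,\nu(y)+\zeta,\\
 \dot\eta&=k(q,\dot q),\\
 \dot\zeta&=\rho^2g(y)K'(y).\label{eq:zeta}
\end{align}
\end{subequations}
The task of $\zeta$ is to cancel the lumped disturbance
\begin{equation*}
 \tilde d:=(b-1)k(q,\dot q)+d(t,q,\dot q).
\end{equation*}
We make the same assumption on $d$ as in \cite{sp}:

\begin{assumption}\label{ass:d}
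The map $(q,\dot q)\mapsto d(t,q,\dot q)$ is locally Lipschitz, uniformly
in $t$. For each $(q,\dot q)$, the map $t\mapsto d(t,q,\dot q)$ is
locally absolutely continuous. There are constants $D_0,D_1$ such that
$|d(t,0,0)|\le D_0$ and $|\partial d/\partial t|\le D_1$ for almost
all~$t$.
\end{assumption}

If $k$ is locally Lipschitz, then $\tilde d$ is consequently bounded and
Lipschitz on $[0,\infty)\times B$ for every bounded $B\subset\R^2$, with
constants that can be taken independent of $b$.

Solutions of the closed loop are taken in the sense of Filippov. Its
right-hand side is locally bounded, and is continuous except for
\eqref{eq:zeta} on the hyperplane $y=0$. For such a system, solutions
exist from every initial state, and each can be continued for as long as
it stays bounded \cite[\S7]{filippov}. They are locally Lipschitz, and
satisfy \eqref{eq:zeta} whenever $y\ne0$ and the other equations at all
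times. Uniqueness is not needed.

By the remark after Def.~\ref{def:rejection}, the following contains
\cite[Thm.~2]{sp}:

\begin{theorem}[S{\ae}tre and Pedersen]\label{thm:main}
Consider \eqref{eq:plant} under \eqref{eq:pacer}, with
$0<\bmin\le b\le\bmax<\infty$ and $d$ as in Assumption~\ref{ass:d}.
Suppose that
\begin{enumerate}[label=\alph*),leftmargin=*]
 \item $(f,v)$ is a nominal pair, and $k$ in \eqref{eq:k} is locally
 Lipschitz;
 \item $(g,\nu)$ is a rejection pair;
 \item $\omega:\R\to[1,\infty)$ is locally Lipschitz.
\end{enumerate}
Let $\mathcal K\subset\R^4$ be a compact set of initial values of
$(q,\dot q,\eta,\zeta)$. Then there are $L^\star,T>0$, independent of
$b$, such that for every $L\ge L^\star$ the origin of the error state
$(q,\dot q,y,\zeta+\tilde d/b)$ is asymptotically stable and attracts
every solution starting in $\mathcal K$. If such a solution starts at
time $t_0\ge0$, then
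\begin{equation*}
 y=0,\qquad\zeta=-\tilde d/b,\qquad\ddot q=k(q,\dot q)
\end{equation*}
for all $t\ge t_0+T/\sqrt L$.
\end{theorem}

\begin{proof}
Take $L\ge1$, so that $\rho\ge1$, and let $x:=(\zeta+\tilde d/b)/\rho$.
Along any solution, $\tilde d$, $\rho$ and $x$ are locally Lipschitz in
time. Substitution shows that $\ddot q=k+\dot y$, and that $(y,x)$ solves
\eqref{eq:loop} with
\begin{equation*}
 r=\frac{\dot{\tilde d}}{b\rho}-x\,\frac{\dot\rho}{\rho}.
\end{equation*}
For the state $X:=(q,\dot q,y,x)$, we use
\begin{equation}
 W(X):=V(y,x)+\frac{\gamma}{\bmax}\,H(q,\dot q),
 \label{eq:W}
\end{equation}
which is continuous, positive definite, radially unbounded and, as a
function of $X$, independent of $L$. We i) fix a sublevel set of $W$, ii)
bound $r$ on it, and iii) add the two propositions.

i) Since $|x|\le|\zeta|+|\tilde d|/\bmin$, the initial values of $X$
arising from $\mathcal K$ are bounded uniformly in $L$, $b$ and $t_0$.
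Choose $c>0$ such that $W<c$ at all of them, for every $b$. As $W$ is
nonincreasing in the parameter $b$, every set $\{W\le c\}$ lies in the
one for $b=\bmax$. Call this compact set $\Omega$.

ii) Let $\ell$ be a Lipschitz constant of $\tilde d$ and $\omega$, valid
for all $b$, all $t$ and the values of $(q,\dot q)$ in $\Omega$. While
$X\in\Omega$, we have $|\dot\rho|/\rho\le\ell|\dot q|$ and
$|\dot{\tilde d}|\le\ell(1+|\dot q|+|\ddot q|)$ almost everywhere. With
$\ddot q=k+b\rho(x-\nu)$ and $\rho\ge1$, this gives
\begin{equation*}
 |r|\le\ell\Bigl(\frac{1+|\dot q|+|k|}{\bmin}+|x-\nu|+|x\dot q|\Bigr)
 \le M,
\end{equation*}
where $M$ is the maximum of the middle expression over $\Omega$. It
depends on neither $L$ nor $b$. Hence $|r|\le\gamma\rho$ while
$X\in\Omega$, provided that
\begin{equation*}
 L\ge L^\star:=\max\{1,(M/\gamma)^2\}.
\end{equation*}

iii) Fix $L\ge L^\star$ and any solution with $W(t_0)<c$. This covers
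both $\mathcal K$ and a neighborhood of the origin. On any interval
$[t_0,t]$ on which $W\le c$, Proposition~\ref{prop:loop} applies by ii).
Adding \eqref{eq:variation} to $\gamma/\bmax$ times the integral of
\eqref{eq:H}, with $a=\dot y$, gives
\begin{equation}
 W(t)\le W(t_0)<c.
 \label{eq:monotone}
\end{equation}
So $W$ never reaches $c$. The solution therefore stays bounded, exists
for all $t\ge t_0$ and satisfies \eqref{eq:monotone} throughout. This
proves that $X=0$ is stable.

Since $\rho\ge\sqrt L$, \eqref{eq:settling} gives $y=x=0$ for
$t\ge t_0+T/\sqrt L$, where $T:=\Lambda\sqrt c$. From then on
$\ddot q=k(q,\dot q)$, and $X\to0$ by Proposition~\ref{prop:energy}.
Finally, the error state is $(q,\dot q,y,\sqrt L\,\omega(q)x)$. It is the
image of $X$ under a time-independent homeomorphism fixing the origin, so
it inherits both stability and convergence.
\end{proof}

The same inequalities measure the transient when the nominal velocity
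$\eta$ is initialized at the actual one:

\begin{corollary}\label{cor:transient}
In Theorem~\ref{thm:main}, take $L^\star$ and $\Lambda$ from its proof,
and let $L\ge L^\star$. Consider a solution starting in $\mathcal K$ with
$\eta(t_0)=\dot q(t_0)$, and let $Z$ be the initial value of
$|\zeta+\tilde d/b|$. Then $\ddot q=k(q,\dot q)$ for
$t\ge t_0+\Lambda Z/(\sqrt2L)$, and
\begin{equation*}
 \int_{t_0}^\infty\bigl|\ddot q-k(q,\dot q)\bigr|\,dt
 \le\frac{\bmax Z^2}{2\gamma L}.
\end{equation*}
\end{corollary}

\begin{proof}
Here $y(t_0)=0$, so $V(t_0)=\tfrac12x(t_0)^2\le Z^2/(2L)$. Insert this in
\eqref{eq:settling} and \eqref{eq:variation}.
\end{proof}

Note that the order $1/L$ of this integral is already obtained in
\cite{sp}, where it yields the velocity envelope of \cite[Cor.~4]{sp}.
Corollary~\ref{cor:transient} adds an explicit constant.

\section{Discussion and related work}\label{sec:discussion}

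The controller and the theorem are due to S{\ae}tre and Pedersen
\cite{sp}, whose proof is the only earlier one we know of. We take from
it the scaled error $x$, the coordinate $x-K(y)$, the potential $P$, the
form of $V$ up to its weight, and the observation that $y$ crosses zero
transversally. The idea of controlling the mechanical energy through
$\int|\dot y|\,dt$ is also theirs. What we add is the weight $1+b^{-1}$
with the identity \eqref{eq:identity}, the bound \eqref{eq:variation} on
the total variation, and the resulting closed-loop Lyapunov function
\eqref{eq:W}.

These remove three parts of the original argument. First, \cite{sp}
bounds the motion only after obtaining a settling time and a peak error,
both of which must be shown to be uniform in $L$ and $b$ and to vanish
with the initial error. Here boundedness and stability are the single
inequality \eqref{eq:monotone}, whose proof does not use a settling time.
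Second, \cite[Prop.~1]{sp} checks a quadratic form separately for
$b<\tfrac12$ and $b\ge\tfrac12$, proves uniform attraction on annuli, and
then passes to a local expansion. Here \eqref{eq:decay} holds for all $b$
and gives the settling time on a whole sublevel set at once. Third, the
change of time and the two integral corrections are not needed, since the
scheduling contributes only one bounded term to $r$.

The remaining tools are standard. For the super-twisting pair, $V$ is a
quadratic form in $(|y|^{1/2}\sgn y,x)$ of the kind introduced by Moreno
and Osorio \cite{moreno}, who also deal with its lack of smoothness at
$y=0$. Integrating $\sqrt V$ is the usual finite-time argument
\cite{bhat}. Logarithmic Lyapunov functions, and the matching of one
subsystem's dissipation with another's input gain, are familiar from
integral input-to-state stability and its use for cascades
\cite{angeli,chaillet}. Fixing a sublevel set before choosing the gain is
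a standard step in semiglobal stabilization \cite{teel}. Super-twisting
control under state-dependent perturbations is studied in
\cite{gonzalez,castillo,haimovich}. In particular, \cite{haimovich}
addresses the circular dependence of the perturbation bounds on the
control.

The shorter route has a cost in constants. For $\rho=b=\bmin=1$,
Proposition~\ref{prop:loop} admits disturbance rates up to $\Gamma/4$,
whereas \cite[Prop.~1]{sp} admits any rate bound below $\Gamma$. This
does not affect Theorem~\ref{thm:main}, in which $L$ is free, but our
$L^\star$ is not intended as a tuning rule. We also do not treat the
separate result \cite[Prop.~3]{sp} on terminal profiles, for which $k$ is
not locally Lipschitz and the bound in step ii) is unavailable.

\section{Conclusion}

With the weight $1+b^{-1}$, the dissipation of the PACER rejection loop
is a sum of squares that dominates the acceleration error. Adding a
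multiple of $\log(1+E)$, with $E$ the nominal energy, then gives a
Lyapunov function for the closed loop. Under the hypotheses of
\cite[Thm.~2]{sp}, this yields semiglobal asymptotic stability and
finite-time recovery of the nominal dynamics, with one gain threshold for
all $b\in[\bmin,\bmax]$.

\end{document}
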